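\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\sech}{sech}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Recovering Data Manifold Geometry by Reversing the Flows:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to learn a data manifold is to train commuting vector fields to carry every sample to a single reference point. The main theorem of Vigouroux, Drumetz, Fablet and Rousseau states that a small endpoint loss makes these fields nearly tangent to the manifold, and that at zero loss the lengths traveled along them are global coordinates. Their proof uses a non-contraction condition to follow the collapse of hyperrectangles, one dimension at a time. We give a short proof by running the flows backward from the reference point. Tangency then follows from the chain rule, and the lengths are a triangular change of variables of the flow times. The argument needs neither non-contraction nor time coherence, and it also gives the companion theorem on the intrinsic dimension. The guarantee holds for each family of flows, as originally stated, and uniformly over every precompact set of families. An example shows that it is not uniform over all families.
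\end{abstract}

\section{Introduction}

Manifold learning treats data in $\R^n$ as samples from an unknown submanifold $M$ of dimension $m$, and seeks its tangent directions and a system of coordinates. \citet{vigouroux2026} obtain both from $m$ ambient vector fields $F_1,\dots,F_m$. A sample follows each field in turn for a learned duration, and the loss is the mean squared distance from its endpoint to a reference point $C$. The fields are required to commute, to be coherent with the time functions, and to be non-contracting.

Their main result \citep[Theorem~3.2]{vigouroux2026} says that this loss recovers the geometry of $M$. Its proof follows $M$ forward through the flows. It must therefore control a chain of intermediate images, show that each flow removes exactly one dimension, and carry tangency back from each image to $M$.

We follow the flows in the opposite direction. Let $\tau(x)\in\R^m$ list the durations used by the sample $x$, and let $\Psi(t)$ be the point reached from $C$ by undoing the flows for durations $t$. Zero loss gives $\Psi(\tau(x))=x$, and commutativity gives $\partial_i\Psi=-F_i\circ\Psi$. By the chain rule,
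\[
\boxed{\;\Psi\circ\tau=\mathrm{id}_M
\quad\Longrightarrow\quad
v=-\sum_{i=1}^m d\tau_i(v)\,F_i(x)\quad\text{for all }v\in T_xM.\;}
\]
The span of the $m$ vectors $F_i(x)$ thus contains the $m$-dimensional space $T_xM$, so they form a basis of it.

This paper makes three contributions.
\begin{itemize}
\item \textbf{Tangency from the chain rule.} The identity above replaces both auxiliary lemmata and the two passes through the intermediate images in the original proof. It also shows that fewer than $m$ fields cannot reach zero loss.
\item \textbf{Global coordinates from a triangular map.} The $i$-th length depends only on $\tau_i,\dots,\tau_m$ and increases with $\tau_i$. The lengths therefore form a chart on all of $M$.
\item \textbf{The scope of the guarantee.} We make explicit the compactness used in the original limiting argument, and show that it cannot be dropped from the uniform statement.
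\end{itemize}

\section{Related work}

\paragraph{The original proof.}
The only earlier proof we know is that of \citet[Appendices~E.2--E.3]{vigouroux2026}. We keep its passage to a zero-loss limit and replace its analysis of that limit. Two of our ingredients also appear there in other roles. Their Step~B--3 differentiates one variable-time flow, using the invariance of commuting fields, to transfer tangency between consecutive images. The proof of their Theorem~3.1, where tangency is assumed, uses the invertibility of fixed-time flows.

\paragraph{Commuting flows and orbits.}
The map $\Psi$ and the formula for its derivatives are classical. They underlie the canonical form for commuting vector fields \citep[Theorem~9.46]{lee2013}, which \citet{qiu2022} applies to disentanglement. \citet{hanson2022} use flows composed from a base point as a decoder and flow times as an encoder, relying on the orbit theorem of \citet{sussmann1973}, and prove excess-risk bounds. Our observation is that a family with zero loss is an exact autoencoder of this kind. We do not need the orbit theorem or the canonical form.

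\paragraph{Exact and approximate autoencoders.}
\citet{kvalheim2024} note that exact reconstruction makes the encoder an embedding. They show that approximate reconstruction escapes topological obstructions by varying rapidly on a set of small measure. The time function in our Proposition~\ref{prop:spiral} uses the same device.

\paragraph{Positioning through proof ingredients.}
Table~\ref{tab:comparison} compares the two arguments.

\begin{table}[h]
\centering
\small
\begin{tabular}{lcccc}
\toprule
\textbf{Proof} & \textbf{Non-contraction} & \textbf{Rectangle lemmata} & \textbf{Intermediate ranks} & \textbf{Length chart}\\
\midrule
This paper & -- & -- & -- & Global\\
\citet{vigouroux2026} & \checkmark & \checkmark & \checkmark & Local\\
\bottomrule
\end{tabular}
\caption{A check mark indicates an ingredient used by the proof. The last column records what the written argument concludes about the lengths. The theorem asserts a global chart.}
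\label{tab:comparison}
\end{table}

\section{Method}

\subsection{Flow-based formulation}

\paragraph{Setting and objective.}
Throughout, $M\subset\R^n$ is a compact, connected, smoothly embedded submanifold of dimension $m\ge1$, possibly with boundary. The law of the random point $X$ has support $M$. We write $P_N(x)$ for the orthogonal projection onto $(T_xM)^\perp$ and $J$ for the Jacobian. The flow of a field $F_i$ is $\Phi_i^t$, and it need not exist for all times.

\begin{definition}[Commuting family]
\label{def:family}
A commuting family of size $k$ consists of $C^1$ vector fields $F=(F_1,\dots,F_k)$ on $\R^n$ with $[F_i,F_j]=JF_j\,F_i-JF_i\,F_j=0$, and $C^1$ functions $T=(T_1,\dots,T_k):\R^n\to\R_+^k$, such that the recursion
\[
x_0=x,\qquad \tau_i(x)=T_i(x_{i-1}),\qquad x_i=\Phi_i^{\tau_i(x)}(x_{i-1})\qquad(1\le i\le k)
\]
is defined for every $x\in M$. Its endpoint map and its loss at a reference point $C\in\R^n$ are
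\[
S(x)=x_k,\qquad \mathcal L_k=\mathbb E\,\|C-S(X)\|^2 .
\]
\end{definition}

Thus $S=\phi_k\circ\cdots\circ\phi_1$, where $\phi_i(y)=\Phi_i^{T_i(y)}(y)$.

\begin{definition}[Lengths]
Given $C^1$ functions $\sigma_i:\R^n\to\R$, put $w_i=e^{\sigma_i/2}\|F_i\|$. The length of the $i$-th segment in the metric $e^{\sigma_i}I_n$ is
\[
\ell_i(x)=\int_0^{\tau_i(x)}w_i\big(\Phi_i^r(x_{i-1})\big)\,dr .
\]
The choice $\sigma_i=0$ gives Euclidean lengths.
\end{definition}

\paragraph{The original hypotheses.}
The class $\mathcal K_k$ of \citet{vigouroux2026} consists of commuting families with two further properties. \emph{Time coherence} is the identity $JT\,F=-I_k$ on $M$. \emph{Non-contraction} asks for bounded smooth functions $\sigma_i$ such that, on $\R^n$,
\begin{equation}
\label{eq:nc}
JF_i+JF_i^\top+\langle\nabla\sigma_i,F_i\rangle I_n\succeq0,
\qquad |\langle\nabla\sigma_i,F_i\rangle|\le K<\infty .
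\end{equation}
They also assume that $M$ has a global chart. Our theorems use none of these three assumptions, so they apply in particular to $\mathcal K_k$.

\begin{definition}[Precompact set of families]
A set $\mathcal P$ of commuting families of size $k$ is precompact if every sequence in $\mathcal P$ has a subsequence along which $(F,T)$ converges locally uniformly to a commuting family.
\end{definition}

A single family is a precompact set. By the Arzel\`a--Ascoli theorem, so is any set of commuting families for which $F$, $T$ and their first two derivatives share a common bound.

\subsection{Theoretical Results}

\begin{theorem}[Recovery when the dimension is known]
\label{thm:known}
For commuting families of size $m$, the following hold.
\begin{enumerate}
\item[(a)] If $\mathcal L_m=0$, then $F_1(x),\dots,F_m(x)$ is a basis of $T_xM$ for every $x\in M$. Moreover, the flows cover $M$: every $x\in M$ equals $\Phi_1^{-\tau_1(x)}\circ\cdots\circ\Phi_m^{-\tau_m(x)}(C)$.
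\item[(b)] If $\mathcal L_m=0$, then $\ell=(\ell_1,\dots,\ell_m)$ is a global chart, that is, a $C^1$ diffeomorphism of $M$ onto its image in $\R^m$. It is a smooth diffeomorphism if $F$, $T$ and $\sigma$ are smooth.
\item[(c)] Let $\mathcal P$ be a single family or, more generally, a precompact set. For every $\delta>0$ there is $\varepsilon>0$ such that, for all families in $\mathcal P$ and all $C\in\R^n$,
\[
\mathcal L_m<\varepsilon
\quad\Longrightarrow\quad
\max_{1\le i\le m}\ \sup_{x\in M}\frac{\|P_N(x)F_i(x)\|}{\|F_i(x)\|}<\delta,
\]
where the conclusion includes that the denominators are nonzero.
\end{enumerate}
\end{theorem}

\paragraph{Relation to the original statement.}
Theorem~3.2 of \citet{vigouroux2026} fixes a family in $\mathcal K_m$ before choosing $\varepsilon$. It is therefore the single-family case of Theorem~\ref{thm:known}. To obtain convergence to tangency as the family varies, their Step~B takes a convergent subsequence of families, although no hypothesis supplies one. Precompactness is that hypothesis, and part~(c) gives the resulting convergence. The stronger claim that one $\varepsilon$ serves all of $\mathcal K_m$ is false, by Proposition~\ref{prop:spiral}.

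\begin{theorem}[Too few fields]
\label{thm:unknown}
Let $k<m$, and let $\mathcal P$ be a precompact set of commuting families of size $k$. There is $c>0$ such that $\mathcal L_k\ge c$ for all families in $\mathcal P$ and all $C\in\R^n$.
\end{theorem}

In particular, the minimum in Theorem~3.3 of \citet{vigouroux2026} is positive whenever it is attained. Both theorems are proved in Appendix~\ref{app:main}, using only the facts on differential equations recalled in Appendix~\ref{app:background}.

\section{Examples}

The examples in this section mark the limits of the theorems and play no part in their proofs. They are verified in Appendices~\ref{app:spiral} and~\ref{app:attain}.

\paragraph{Is the guarantee uniform over all families?}
It is not, even for linear fields that are non-contracting in the Euclidean metric. A slowly expanding spiral can bring most samples close to $C$, provided that each makes the right number of turns.

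\begin{proposition}[Small loss without tangency]
\label{prop:spiral}
Identify $\R^2$ with $\mathbb C$, and let $M\subset\{z:\operatorname{Re}z>0,\ 1\le|z|\le2\}$. For small $\eta>0$ there are families in $\mathcal K_1$ with $F(z)=(\eta+\ii)z$ and $\sigma=0$ whose loss at $C=e$ tends to zero as $\eta\to0$.
\end{proposition}

For the segment $M=[1,2]$, the ratio $\|P_NF\|/\|F\|$ equals $(1+\eta^2)^{-1/2}$ at every point, so the fields become normal as the loss vanishes. For the disc $M=\{|z-3/2|\le1/2\}$, one field achieves arbitrarily small loss although $m=2$. Precompactness thus cannot be removed from either theorem.

\paragraph{Can the loss be made to vanish?}
Step~A of the original proof also argues that a family with zero loss exists. This is not part of the statement of the theorem. Small loss is always attainable, but a global chart does not ensure zero loss with globally defined flows.

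\begin{proposition}[Attainability]
\label{prop:attain}
(a) For every $M$ and every $K>0$, the infimum of $\mathcal L_m$ over $\mathcal K_m$ and $C$ is zero.
(b) If $M\subset\R^3$ is an annulus whose core circle is knotted, no commuting family of two smooth complete fields has zero loss.
\end{proposition}

\section{Limitations and Future Work}

First, the compactness argument gives no formula for $\varepsilon$. Explicit rates would require bounds beyond non-contraction, as Proposition~\ref{prop:spiral} shows. Second, as in the original theorem, the fields commute exactly and the loss is a population average. We do not treat approximate commutativity or finite samples.

\section{Conclusion}

Flows that carry a manifold to one point reconstruct it when they are reversed. For commuting fields, the derivative of this reconstruction identifies the tangent spaces and bounds the dimension, and the order of the flows makes the length coordinates triangular. These two observations prove the recovery theorem without any study of the intermediate images.

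\appendix

\section{Appendix - Background}
\label{app:background}

\paragraph{Flows.}
We use the following standard facts \citep[Chapters~2 and~6]{teschl2012}. The flow $\Phi_G^t(y)$ of a $C^1$ field $G$ is a $C^1$ function on an open set of pairs $(t,y)$. For each $y$, the admissible times form an interval containing $0$. The map $\Phi_G^{-t}$ inverts $\Phi_G^t$, and $J\Phi_G^t(y)$ solves the linear equation $\dot W=JG(\Phi_G^t(y))\,W$. Flows also depend continuously on the field: if $C^1$ fields $G^\nu$ converge locally uniformly to $G$, and $(t^\nu,y^\nu)$ converges to a point $(t,y)$ in the domain of $\Phi_G$, then $\Phi_{G^\nu}^{t^\nu}(y^\nu)\to\Phi_G^t(y)$.

\paragraph{Commuting vector fields.}
If $[F_i,F_j]=0$, which includes the case $i=j$, then
\begin{equation}
\label{eq:inv}
J\Phi_i^t(y)\,F_j(y)=F_j\big(\Phi_i^t(y)\big).
\end{equation}
Indeed, the two sides agree at $t=0$ and both solve $\dot\xi=JF_i(\Phi_i^t(y))\,\xi$. For the right side, this is the identity $JF_j\,F_i=JF_i\,F_j$.

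\section{Appendix - Proofs of Theorems and Propositions}

\subsection{Proof of Theorems~\ref{thm:known} and~\ref{thm:unknown}}
\label{app:main}

\begin{proof}
\textbf{Step A (Zero loss gives a tangent frame).}
Consider a commuting family of any size $k$ with $\mathcal L_k=0$. Since $S$ is continuous and $X$ has support $M$, we have $S\equiv C$ on $M$. Define the $C^1$ map
\[
\Psi(t)=\Phi_1^{-t_1}\circ\cdots\circ\Phi_k^{-t_k}(C)
\]
on the open set $D\subset\R^k$ where this composition exists. Undoing the flows, from the last to the first, gives
\begin{equation}
\label{eq:inverse}
\Psi(\tau(x))=x\qquad(x\in M).
\end{equation}
Differentiating the $i$-th factor of $\Psi$ in $t_i$ produces $-F_i$, and the factors to its left preserve $F_i$ by~\eqref{eq:inv}. Hence $\partial_i\Psi=-F_i\circ\Psi$, and the derivative of~\eqref{eq:inverse} reads
\begin{equation}
\label{eq:key}
v=-\sum_{i=1}^k d\tau_i(v)\,F_i(x)\qquad(x\in M,\ v\in T_xM).
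\end{equation}
Thus $T_xM\subset\operatorname{span}\{F_1(x),\dots,F_k(x)\}$. It follows that $k\ge m$, and that these vectors are a basis of $T_xM$ when $k=m$. Together with~\eqref{eq:inverse}, this proves~(a).

\medskip
\noindent\textbf{Step B (The lengths are a global chart).}
Let $k=m$. By~\eqref{eq:inv}, $F_i(\Psi(t))$ is the image of $F_i(C)$ under an invertible matrix. Since $F_i\ne0$ on $M\subset\Psi(D)$, we get $F_i\ne0$ on all of $\Psi(D)$. So $w_i\circ\Psi$ is positive and $C^1$. Define a $C^1$ map $\Lambda:D\to\R^m$ by
\[
\Lambda_i(t)=\int_0^{t_i}w_i\big(\Psi(0,\dots,0,r,t_{i+1},\dots,t_m)\big)\,dr .
\]
For $t=\tau(x)$, the curve in this integral is the $i$-th segment of the path of $x$, traversed backward. Therefore $\ell=\Lambda\circ\tau$.

The component $\Lambda_i$ depends only on $t_i,\dots,t_m$. With $t_{i+1},\dots,t_m$ fixed, it is defined for $t_i$ in an interval and has positive derivative there. Hence $\Lambda(t)$ determines $t_m$, then $t_{m-1}$, and so on, so $\Lambda$ is injective. Its Jacobian is triangular with positive diagonal. By the inverse function theorem, $\Lambda$ is a diffeomorphism onto an open set. By~\eqref{eq:inverse}, the $C^1$ map $\Psi\circ\Lambda^{-1}$ inverts $\ell$. All these maps are smooth when the data are, which proves~(b).

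\medskip
\noindent\textbf{Step C (Small loss).}
If~(c) or Theorem~\ref{thm:unknown} fails, there are families $(F^\nu,T^\nu)\in\mathcal P$ and points $C^\nu$ with losses $\mathcal L_k^\nu\to0$. In the case of~(c), each of them violates the conclusion for one fixed $\delta$. Pass to a subsequence converging to a commuting family $(F,T)$. By continuous dependence and compactness of $M$, we have $S^\nu\to S$ uniformly. Since $\|C^\nu-\mathbb ES^\nu(X)\|^2\le\mathcal L_k^\nu$, the points $C^\nu$ converge to $C=\mathbb ES(X)$, and the limit family has zero loss at $C$.

For $k<m$ this contradicts Step~A, which proves Theorem~\ref{thm:unknown}. For $k=m$, Step~A shows that each $F_i$ is tangent and nowhere zero on the compact set $M$. Then $\|P_NF_i^\nu\|\le\|F_i^\nu-F_i\|\to0$ uniformly on $M$, while $\|F_i^\nu\|\ge\frac12\min_M\|F_i\|>0$ on $M$ for large $\nu$. The conclusion of~(c) therefore holds for large $\nu$, a contradiction.
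\end{proof}

\begin{remark}[Conventions for the durations]
Some formulas of \citet{vigouroux2026} use the duration $T_i(x)$ in place of $T_i(x_{i-1})$. If this is done throughout, the proof applies unchanged with $\tau=T$. If it is done only in the lengths, apply $JT$ to~\eqref{eq:key}. Time coherence gives $dT=d\tau$ on $M$, so $T=\tau+a$ there for a constant vector $a$. Step~B then applies with lower limit $-a_i$ in $\Lambda_i$, on the open subset of $D$ where these integrals are defined.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:spiral}}
\label{app:spiral}

\begin{proof}
We have $JF+JF^\top=2\eta I_2$, so~\eqref{eq:nc} holds with $\sigma=0$. On the right half-plane, write $z=e^{u+(\eta+\ii)\theta}$ with $\theta=\arg z$ and $u=\log|z|-\eta\theta$. The flow multiplies $z$ by $e^{(\eta+\ii)t}$, so it fixes $u$ and advances $\theta$ at unit speed. For any smooth $N:\R\to\R$, the function $T=N(u)-\theta$ is therefore time coherent, and
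\[
S(z)=e^{u+\eta N(u)}\,e^{\ii N(u)} .
\]
Consider the staircase $N_0(u)=2\pi\lfloor a+(1-u)/(2\pi\eta)\rfloor$. Choose $a\in(0,1)$ so that no jump lies at an atom of $u(X)$, which excludes only countably many values. Let $N$ be the convolution of $N_0$ with a nonnegative even mollifier. Such a convolution fixes affine functions, so the bound $|N_0(u)-(1-u)/\eta|\le2\pi$ passes to $N$. For a sufficiently narrow mollifier, we thus have
\[
|u+\eta N(u)-1|\le2\pi\eta\quad\text{for all }u,
\qquad
\mathbb P\big(N(u(X))\in2\pi\mathbb Z\big)\ge1-\eta .
\]
Hence $|S|=e+O(\eta)$ on $M$, and $S(X)$ is a positive real number with probability at least $1-\eta$. This gives $\mathcal L_1=O(\eta)$. Finally, $T\ge(1-\log2)/\eta-2\pi>0$ on $M$ for small $\eta$. A cutoff equal to $1$ near $M$ therefore extends $T$ to a smooth nonnegative function on $\R^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:attain}}
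\label{app:attain}

\begin{proof}
(a) Let $M$ lie in the ball $\{\|x\|<R\}$. For $0<\eta<1$, choose a radial diffeomorphism $s$ of $\R^n$ with $s(x)=\eta x$ on $M$ and $s(x)=x$ outside the ball. As in \citet[Proposition~3.2]{vigouroux2026}, set $F_i=-(Js)^{-1}e_i$ for $i\le m$. These fields are constant in the coordinates $s$, so they are complete and commute. Put $T_i=\chi(s_i+2R)$, where $\chi\ge0$ is smooth and $\chi(r)=r$ for $r\ge R$. Time coherence holds on $M$.

The $i$-th flow moves $s_i$ to $-2R$ and fixes the other coordinates. The endpoint lies outside the ball, where $s$ is the identity. Hence $\mathcal L_m\le\eta^2R^2$ at $C=-2R(e_1+\dots+e_m)$.

For $\sigma_i=-A\tanh s_i$ we have $\langle\nabla\sigma_i,F_i\rangle=A\sech^2s_i$. Since $JF_i$ has compact support, the first inequality in~\eqref{eq:nc} holds for large $A$. Replacing $(F,T)$ by $(\lambda F,T/\lambda)$ with $\lambda=K/A$ gives the second, and preserves the first, time coherence and the loss.

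\medskip
(b) Suppose that the loss is zero. By completeness, $\Psi$ is defined on $\R^2$. By Step~A and~\eqref{eq:inv}, the fields are independent on $\Psi(\R^2)$, so $\Psi$ is an immersion. Let $\gamma$ be the core circle. By~\eqref{eq:inverse}, $\tau(\gamma)$ is a smooth simple closed plane curve, so it bounds a closed disc $\Delta$, and $\Psi$ maps $\partial\Delta$ bijectively onto $\gamma$.

Suppose that $\Psi(p)=\Psi(q)$ for distinct $p,q\in\Delta$. The flows commute, by~\eqref{eq:inv} and completeness, so $h=q-p$ is a period of $\Psi$. The discs $\Delta$ and $\Delta+h$ meet and neither contains the other, so their boundaries meet. This contradicts the injectivity of $\Psi$ on $\partial\Delta$. Hence $\Psi(\Delta)$ is a smoothly embedded disc bounded by $\gamma$, which is impossible for a knotted circle.
\end{proof}

\end{document}
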